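# Instance-Optimal Frequency Estimation With Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency estimators for large alphabets must often work within a memory budget. We determine the least log loss that a budget $B$ allows on each memoryless source, up to $\varepsilon$ per symbol and a factor $1+\varepsilon$ in memory, provided $B\ge C(\varepsilon)\log^4 m$ for an alphabet of size $m$. The answer is a rate-distortion function of the source. Within these tolerances, no predictor improves on it when the symbols are relabelled at random, even with unlimited data and knowledge of the sorted probabilities. A single randomized predictor attains it without this knowledge. The guarantee holds in expectation on every fixed sequence of length at least $C(\varepsilon)B\log(2+m/B)$, with the empirical distribution in place of the source. We also show that listing the most frequent symbols is asymptotically optimal when $B=o(m)$, and that deterministic predictors need $\Omega(\min\{m,B/\varepsilon\})$ memory for the same guarantee on all sequences. Finally, we extend the characterization to predicting a fixed alphabet from a large set of unstructured contexts. The constant $C(\varepsilon)$ is very large when $B$ is proportional to $m$.

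## 1 Introduction

Sequential predictors such as Context Tree Weighting [Willems *et al.*, 1995] are built from tables of counts. When there are many symbols or contexts, these tables outgrow the available memory and the predictor must decide what to forget.

Bellemare [2015] formalized this problem by taking as competitors the *budget multinomials*, which list $K$ symbols and treat all others as equally likely. His Budget SAD estimator approaches the best of them on favourable stationary sources, using a reservoir at least a logarithmic factor larger than the list. This leaves two questions. First, a list is only one use of memory, and hashed or lossy tables are common in language modelling [Talbot and Brants, 2008]. What is the best possible use? Second, does learning the best model take more memory than storing it?

We answer both, for budgets $B$ at least polylogarithmic in the alphabet size $m$. We define a function $L(\mu,B)$ and show that, up to small slack, it bounds from below the loss of every predictor with memory $B$ on a random relabelling of the source $\mu$ (Theorem 1). We then construct one randomized predictor with memory $(1+\varepsilon)B$. On every fixed sequence of length at least $C(\varepsilon)B\log(2+m/B)$, its expected loss per symbol is at most $L(\nu,B)+\varepsilon$, where $\nu$ is the empirical distribution (Theorem 3). To first order, learning therefore needs no more memory than storage, even on nonstationary data.

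The main difficulty is that an optimal table may spend less than one bit per symbol. It leaves no room for counters, and re-encoding it after each update would accumulate errors. We instead count a small part of the alphabet at a time, for a randomly chosen duration, and encode each part from these counts. For small budgets we prove that a list is nearly optimal (Theorem 2), and learn it using exactly as many slots as the list has entries.

Competing with an oracle that knows the source up to relabelling is the criterion of Orlitsky and Suresh [2015], who place no limit on memory. Finite-memory inference goes back to Hellman and Cover [1970] and is surveyed by Berg *et al.* [2024]. Worst-case tradeoffs have been studied for binary prediction [Meron and Feder, 2004], one-pass compression [Gagie, 2007] and finite-bit encodings of trained models [arXiv:2612.19128]. Our bounds are instead specific to each source. The experts algorithm of Peng and Rubinstein [2023] could be run on $e^B$ models, but its guarantee would require memory polynomial in $B$ and exponentially many symbols.

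Several of our tools are known. Rate-distortion functions for Bregman divergences appear in Banerjee *et al.* [2005]. Our list is maintained by Space Saving [Metwally *et al.*, 2005] with random admissions, an idea used by Ben Basat *et al.* [2017]. Like Peng and Rubinstein, we analyse the times at which an admitted item would never be evicted. Predicting arbitrary sequences at a random time scale is due to Drucker [2013]; see also Qiao and Valiant [2019].

## 2 Background

Let $\mathcal X$ be an alphabet of size $m\ge2$. For a sequence $x_{1:n}$, let $N_t(x)$ count the occurrences of $x$ in $x_{1:t}$, and let $\nu:=N_n/n$. Logarithms are natural, $0\log0=0$, $H$ is entropy, and $0<\varepsilon\le1/4$ throughout.

A *predictor with memory $B$* is a randomized machine with at most $e^B$ states. Memory is thus measured in nats. The state determines a distribution $\rho_t$ on $\mathcal X$ and is updated once $x_t$ is seen. Everything carried from one symbol to the next, including clocks and hash seeds, belongs to the state. Sequences are fixed independently of the machine's coins, and

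$$\mathrm{Loss}(x_{1:n}):=\mathbf E\sum_{t=1}^n-\log\rho_t(x_t).$$

We use two standard facts. The Laplace estimator on $d+1$ letters loses at most $\log\binom{n+d}{d}$ more than any fixed distribution on a string of length $n$. Also, for distributions $P,G$ and a function $g$,

$$\mathbf E_P\,g\le \mathrm{KL}(P\|G)+\log\mathbf E_G\,e^g.\tag{1}$$

### 2.1 Randomized Tables

A *randomized table* over an action set $\mathcal A$ is a family $P=(P_x)_{x\in\mathcal X}$ of finitely supported distributions on $\mathcal A$. Its *rate* is

$$I(P):=\min_G\sum_x\mathrm{KL}(P_x\|G).$$

The minimum is attained by the average of the $P_x$. Thus $I(P)=m\,I(X;A)$, where $X$ is uniform and $A\sim P_X$. The rate is convex, and does not increase when a common map is applied to all entries. For loss functions $f=(f_x)$ on $\mathcal A$, define

$$V(f,B):=\inf_{I(P)\le B}\ \sum_x\mathbf E_{a\sim P_x}f_x(a).$$

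We need the type covering lemma [Csiszár and Körner, 2011, Lemma 9.1]. Fix $\zeta>0$ and a nonnegative distortion measure on finite alphabets, under which every source letter has a reproduction of distortion zero. For all large $\ell$, every type $\pi$ and every $D\ge0$, some set of at most $e^{\ell(R(\pi,D)+\zeta)}$ words covers all strings of length $\ell$ and type $\pi$ within average distortion $D$. Here $R(\pi,D)$ is the least mutual information of a channel with input law $\pi$ and expected distortion at most $D$.

**Lemma 1.** *Let $\mathcal A$ be finite and $\zeta>0$. For all sufficiently large $\ell$ and every $\beta\ge0$, there is a codebook $\mathcal C\subseteq\mathcal A^\ell$ with $\log|\mathcal C|\le\ell(\beta+\zeta)$ such that, for all $f_1,\dots,f_\ell:\mathcal A\to[-1,1]$,*

$$\min_{c\in\mathcal C}\sum_i f_i(c_i)\le V(f,\ell\beta)+\zeta\ell .$$

*Proof.* Round the values of $f_i$ up to multiples of $\zeta$, obtaining $\tilde f_i$ in a finite set $\mathcal F$. Take $\mathcal F$ as the source alphabet, with distortion $\phi(a)-\min\phi$ for $\phi\in\mathcal F$. Cover each type at the least distortion attainable with mutual information at most $\beta$, using slack $\zeta/2$. Let $\mathcal C$ be the union over the at most $(\ell+1)^{|\mathcal F|}$ types.

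If $I(P)\le\ell\beta$, $i$ is uniform and $A\sim P_i$, then $I(\tilde f_i;A)\le\beta$. Hence some codeword does at least as well as $P$ on $\tilde f$. Rounding costs at most $\zeta\ell$. □

## 3 Optimal Budget Estimation

Call a randomized table over $[0,\infty)$ *normalized* if its entries $Q_x\sim P_x$ satisfy $\sum_x\mathbf E Q_x=1$.

**Definition 1.** *The optimal loss of a distribution $\mu$ at budget $B$ is*

$$L(\mu,B):=\inf\Big\{-\sum_x\mu(x)\,\mathbf E\log Q_x\ :\ P\text{ normalized},\ I(P)\le B\Big\}.$$

The function $L$ is invariant under relabelling and lies between $H(\mu)$ and $\log m$. It is concave in $\mu$, being an infimum of linear functions. The redundancy $L-H$ is a distortion-rate function for the list of probabilities, with distortion $p\log(p/q)-p+q$.

**Theorem 1.** *Let $\sigma$ be a uniformly random permutation of $\mathcal X$, and let $x_1,x_2,\dots$ be drawn independently from $\mu\circ\sigma$. Every predictor with memory $B$ satisfies, at every time $t$,*

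$$\mathbf E[-\log\rho_t(x_t)]\ge L(\mu,B+\Delta)-\varepsilon,\qquad \Delta=O\big(\varepsilon^{-1}\log^3(m/\varepsilon)\big).$$

*This holds even if the predictor depends on $\mu$, and has free access to $t$ and to a random string independent of $\sigma$ and the data.*

*Proof.* Fix the random string, and let $M$ be the state that determines $\rho_t$. Put $\alpha=\varepsilon/4$ and $\gamma=\varepsilon/(4\log(m/\alpha))$. Define $\mu'\le\mu$ by replacing probabilities below $\gamma/m$ with zero and rounding the others down to powers of $e^{-\gamma}$. Then $\|\mu-\mu'\|_1\le2\gamma$, and $\mu'$ takes $J=O(\varepsilon^{-1}\log^2(m/\varepsilon))$ values.

Let $Z_u=\mu'(\sigma(u))$ and $\Delta=J\log(m+1)$. The vector $Z$ is uniform on a type class, so $H(Z)\ge\sum_uH(Z_u)-\Delta$. Therefore

$$\sum_uI(Z_u;M)\le\sum_uH(Z_u)-H(Z\mid M)\le B+\Delta .$$

Let $U$ be an independent uniform symbol, and let $P_x$ be the law of $\rho_t(U)$ given $Z_U=\mu'(x)$. This table is normalized. Since $Z_U$ is independent of $U$,

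$$I(P)=m\,I(Z_U;\rho_t(U))\le m\,I(Z_U;M\mid U)\le B+\Delta .$$

Given $\sigma$, the symbol $x_t$ is independent of $M$. As $\mu'\le\mu$, the predictor's expected loss is at least $-\sum_x\mu'(x)\mathbf E\log Q_x$.

Now replace each $Q_x$ by $(1-\alpha)Q_x+\alpha/m$. The table remains normalized and its rate does not increase. Its loss under $\mu$ exceeds the preceding sum by at most $2\alpha+2\gamma\log(m/\alpha)=\varepsilon$. □

We next compare $L$ with budget multinomials. Let $\mathcal Z$ contain $K<m$ most probable symbols, and let $u=\mu(\mathcal X\setminus\mathcal Z)/(m-K)$. The *top-$K$ model* equals $\mu$ on $\mathcal Z$ and $u$ elsewhere. Write $H_K(\mu)$ for its expected loss under $\mu$.

**Theorem 2.** *For all $\mu$, $B\ge0$ and $1\le K<m$,*

$$L(\mu,B)\ge H_K(\mu)-\frac Km\,e^{B/K}.$$

*Proof.* Let $\theta$ be the largest probability outside $\mathcal Z$. If $\theta=0$, then $H_K(\mu)=H(\mu)$ and there is nothing to prove. Otherwise take a normalized table of finite loss and rate at most $B$. Let $G$ be the average of its entries' laws, which has mean $1/m$, and put $r_x=\mathrm{KL}(P_x\|G)$. Define

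$$g_x=\mathbf E[\mu(x)\log Q_x-Q_x],\qquad \varphi(p)=p\log p-p=\sup_{q>0}\,(p\log q-q).$$

For $x\in\mathcal Z$, inequality (1) gives $\mathbf E\log Q_x\le r_x-\log m$. Since $\varphi$ is convex and $\varphi(0)=0$, it is superadditive. Hence

$$g_x\le\varphi(\mu(x)-\theta)+\theta r_x-\theta\log m\le\varphi(\mu(x))+\theta r_x-\theta\log(m\theta/e).$$

Let $G'$ be the average of $P_x$ over $x\notin\mathcal Z$, and let $v$ be its mean. For such $x$ we have $\mu(x)/\theta\le1$. Applying (1) to $(\mu(x)/\theta)\log q$, and then Jensen's inequality, gives

$$\mu(x)\,\mathbf E\log Q_x\le\theta\,\mathrm{KL}(P_x\|G')+\mu(x)\log v .$$

The average $G'$ minimizes the sum of these divergences, so

$$\sum_{x\notin\mathcal Z}g_x\le\theta\sum_{x\notin\mathcal Z}r_x+(m-K)(u\log v-v)\le\theta\sum_{x\notin\mathcal Z}r_x+(m-K)\varphi(u).$$

The table's loss is $-1-\sum_xg_x$, which is therefore at least $H_K(\mu)-\theta\big(B-K\log(m\theta/e)\big)$. The subtracted term is largest at $\theta=e^{B/K}/m$. □

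With $K=\lceil B/\log(m/B)\rceil$, the error is at most $K/B$, and the list occupies $\log\binom mK=(1+o(1))B$ nats as $m/B$ and $K$ grow. In this regime Bellemare's competitors are nearly as good as any use of the same memory.

The conclusion fails for larger budgets. Suppose $\mu$ is uniform on half of the alphabet. Taking $Q_x=\mu(x)$ with probability $B/(m\log2)\le1$, and $Q_x=1/m$ otherwise, saves $B/m$ nats per symbol over uniform prediction. A list of $m/10$ symbols, stored as an arbitrary subset, occupies about $0.32m$ nats and saves only $\log(10/9)<0.11$. We therefore use a different estimator in each regime.

### 3.1 The Slot Estimator

The slot estimator keeps $K$ slots. Slot $i$ has an occupant $y_i$, a counter $c_i$ and a hit count $v_i$. Both numbers stay with the slot when its occupant changes.

> **Algorithm 1** Slot estimator, with admission probability $\eta$.
>
> Initially: $K$ fixed distinct occupants, and all $c_i=v_i=0$.
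>
> For $t=1,2,\dots$:
> 1. Assign probability $(v_i+1)/(t+K)$ to $y_i$. Divide the rest equally among the other symbols.
> 2. Observe $x_t$ and toss a coin with heads probability $\eta$.
> 3. If $x_t=y_i$, increment $c_i$ and $v_i$.
> 4. Otherwise, on heads, take the slot with least $c_i$ (breaking ties by occupant), set $y_i\leftarrow x_t$ and increment $c_i$.

The slots need not contain the most frequent symbols. Their counters nevertheless nearly dominate the counts of any $K$ symbols.

**Lemma 2.** *Fix $x_{1:n}$ with $n\le n_0$, a set $\mathcal Z$ of $K$ symbols, and weights $w_x\in[0,W]$. There are a random bijection $i(\cdot)$ from $\mathcal Z$ to the slots and random $D_x\ge0$ such that the final counters satisfy $c_{i(x)}\ge N_n(x)-D_x$, and*

$$\mathbf E\sum_{x\in\mathcal Z}w_xD_x\le\frac2\eta\Big(\sum_{x\in\mathcal Z}w_x+\frac{Wn_0}K\log(n_0+1)\Big).$$

*Proof.* Let $b_t$ be the least counter after step $t$. It starts at zero, rises in unit steps and never exceeds $n_0/K$. There are at most $(n_0+1)^{n_0/K}$ such paths.

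Fix any one of these paths and a symbol $x\in\mathcal Z$, and put $Y_t=N_t(x)-b_t$. For $0\le j<Y_n$, let $s_j-1$ be the last time at which $Y_t\le j$. Then $Y_{s_j-1}=j$ and $x_{s_j}=x$, and $Y_t>j$ for all $t\ge s_j$. Let $D_x(b)$ be the least $j$ for which coin $s_j$ is heads, or $\max\{Y_n,0\}$ if there is none.

For a fixed path, the variables $D_x(b)$ depend on disjoint coins, and $\Pr\{\eta D_x(b)\ge z\}\le e^{-z}$. Consequently

$$\mathbf E\exp\Big(\frac{\eta}{2W}\sum_xw_xD_x(b)\Big)\le\prod_x\Big(1-\frac{w_x}{2W}\Big)^{-1}\le\exp\Big(\sum_x\frac{w_x}W\Big).$$

Summing over paths and applying Jensen's inequality gives the stated bound for $\mathbf E\max_b\sum_xw_xD_x(b)$. Let $D_x$ be the value on the realized path.

Suppose coin $s_j$ is heads. After that step, $x$ is an occupant with counter at least $b_{s_j-1}+1=N_{s_j}(x)-j$. By induction its counter after each step $t\ge s_j$ is at least $N_t(x)-j>b_t$, so it is never evicted. Match each such $x$ with its own final slot. Every other $x\in\mathcal Z$ has $N_n(x)-D_x\le b_n$, and can be matched with any remaining slot. □

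### 3.2 Learning a Coded Table

For large budgets we first solve an abstract problem. In round $\tau$ a learner holds a table $a_\tau\in\mathcal A^{\mathcal X}$. It is then given loss functions $f_{\tau,x}:\mathcal A\to[-1,1]$, one for each symbol. Its memory between rounds must include the table.

> **Algorithm 2** Coded table, with codebook $\mathcal C\subseteq\mathcal A^\ell$ and integers $g\le r$ and $J$.
>
> 1. Write the symbols in an array with $\ell$ rows and $\lceil m/\ell\rceil$ columns, padded with dummy symbols of zero loss. Rotate each row by an independent uniform shift.
> 2. Store one codeword per column, giving the actions of its symbols. Divide the columns into $g$ groups of nearly equal size.
> 3. Draw $j\in\{0,\dots,J-1\}$ and $U\in\{0,\dots,g-1\}$ uniformly. Cut the $R=r^J$ rounds into *windows* of $r^j$ rounds and *phases* of $r$ windows.
> 4. In window $i=0,\dots,g-1$ of each phase, sum the loss functions of each symbol in group $(i+U)\bmod g$. Then give each column of that group its codeword of least summed loss, and erase the sums. In the other windows, do nothing.

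**Lemma 3.** *For every finite $\mathcal A$ and $\zeta>0$ there are $R$ and $m_0$ with the following property. For all $m\ge m_0$ and $B\ge0$, Algorithm 2 can be run in memory $B+\zeta m$ so that, on every fixed sequence of losses,*

$$\mathbf E\sum_{\tau=1}^R\sum_xf_{\tau,x}(a_{\tau,x})\le V\Big(\sum_{\tau=1}^Rf_\tau,\ B\Big)+\zeta mR .$$

*Proof.* It suffices to prove this with $O(\zeta)$ in place of $\zeta$, where $1/\zeta\ge2$ is an integer. Round all losses to multiples of $\zeta$, at a cost of $O(\zeta mR)$. Put $\beta=B/m$, and take $\mathcal C$ from Lemma 1 at rate $\beta+3\zeta$. Set $J=|\mathcal A|^2/\zeta^4$ and $r=g/\zeta$. Since $\log R=J\log(g/\zeta)$, we can choose $g$ so that $|\mathcal A|\log(2R/\zeta+1)\le\zeta g$.

*Memory.* The codewords take $B+4\zeta m+O(1)$ nats and the sums take $\zeta m+O(1)$. The random choices and the clock take $O(\log m)$. The hidden constants depend only on $\mathcal A$ and $\zeta$.

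*A good table exists.* Let $\bar f$ be the average loss over the $R$ rounds, and let $P$ have rate at most $B$ relative to $G$. Mix $G$ with the uniform distribution, giving the latter weight $\zeta$, to obtain $G'$. Then

$$r_x:=\mathrm{KL}(P_x\|G')\le\log(|\mathcal A|/\zeta),\qquad\sum_xr_x\le B+2\zeta m .$$

Give each dummy symbol the law $G'$. The total of $r_x$ over a column is a sum of $\ell$ independent bounded variables, with mean at most $\ell(\beta+2\zeta)$. For large $\ell$, Hoeffding's inequality shows that it exceeds $\ell(\beta+3\zeta)$ with probability at most $\zeta$.

If it does not, Lemma 1 gives a codeword whose loss under $\bar f$ exceeds that of $P$ on the column by at most $\zeta\ell$. If it does, any codeword is within $2\ell$. Thus the best table $a^*$ made of codewords satisfies

$$\mathbf E\sum_x\bar f_x(a^*_x)\le V(\bar f,B)+O(\zeta m).$$

*The learner competes with $a^*$.* In a given phase, let $F$ be the average loss and $F^i$ the average over window $i$. Put $\xi_{i,x}=\max_a|F^i_x(a)-F_x(a)|$, and let $i(x)$ be the window in which $x$ is monitored. Optimality in each column shows that the table $\hat a$ held after the first $g$ windows satisfies

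$$\sum_xF_x(\hat a_x)\le\sum_xF_x(a_x^*)+2\sum_x\xi_{i(x),x}.$$

The learner uses $\hat a$ in all but a fraction $\zeta$ of the phase, and that fraction costs at most $2\zeta m$ per round on average. Because $i(x)$ is uniform on the first $g$ windows,

$$\mathbf E_U\,\xi_{i(x),x}\le\frac1{\zeta r}\sum_{i<r}\xi_{i,x}.\tag{2}$$

Fix $x$ and $a$, and draw a uniformly random round. Let $Y_j$ be the average of $f_{\tau,x}(a)$ over the aligned block of $r^j$ rounds containing it. Then $Y_J,\dots,Y_0$ is a martingale in $[-1,1]$, so $\sum_{j<J}\mathbf E(Y_j-Y_{j+1})^2\le1$. For uniform $j$ this gives $\mathbf E|Y_j-Y_{j+1}|\le J^{-1/2}$.

Summing over $a$, the average of the right side of (2) over phases and $j$ is at most $|\mathcal A|/(\zeta\sqrt J)=\zeta$. The learner is therefore within $O(\zeta mR)$ of $a^*$ in expectation. □

The lemma also applies to fewer than $R$ rounds, by padding with zero losses.

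### 3.3 The Coded Estimator

Lemma 3 needs bounded losses, whereas a single symbol may fill much of the sequence. The coded estimator handles such symbols by counting them locally.

Fix integers $h$ and $s$, and cut time into rounds of $T=hs$ steps. Measure time and counts from the start of the current round. A symbol is *cold* up to and including its $h$-th occurrence, and *hot* afterwards. Let $n_x\le h$ be its number of cold occurrences. Let $e_x$ be the number of steps during which it is cold, rounded up to a multiple of $s$.

Algorithm 2 supplies a table $a$ over a grid $\mathcal A=\{\varepsilon,2\varepsilon,\dots,A\}$. The estimator predicts in proportion to

$$q_t(x):=\begin{cases}a_x/m&\text{if $x$ is cold,}\\[2pt] \dfrac{N_{t-1}(x)-h+1}{t-e_x+2s}&\text{if $x$ is hot.}\end{cases}$$

At the end of each round it gives Algorithm 2 the losses

$$f_x(a):=e_xa/m-n_x\log a,$$

scaled by a constant to lie in $[-1,1]$.

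## 4 Analysis

We analyse each estimator over a period of at most $n_0$ steps, after which it restarts. In the next two lemmas, constants inside $O(\cdot)$ are absolute.

**Lemma 4.** *Suppose $\Lambda:=\log(m/B)\ge\varepsilon^{-1}\log(1/\varepsilon)$ and $B\ge\varepsilon^{-2}\log^4m$. Set $K=\lceil B/\Lambda\rceil$, $\eta=1/\lceil\Lambda/\varepsilon\rceil$ and $n_0=K/\eta^2=O(B\Lambda/\varepsilon^2)$. For $n\le n_0$, the slot estimator uses memory $(1+O(\varepsilon))B$ and satisfies*

$$\mathrm{Loss}(x_{1:n})\le nL(\nu,B)+O(\varepsilon n_0).$$

*Proof.* The algorithm does not use the order of the slots. It can store the set of occupants, the two vectors of counts in order of occupant, and the time. This takes

$$\log\binom mK+2\log\binom{n_0+K}K+O(\log n_0)\le K\big(\Lambda+O(\log(\Lambda/\varepsilon))\big)+O(\log m),$$

which is $(1+O(\varepsilon))B$.

Let $\mathcal Z$ be the list of the top-$K$ model of $\nu$. Mix that model with the uniform distribution, giving the latter weight $\varepsilon$. The result $\theta$ has total loss at most $nH_K(\nu)+2\varepsilon n$, and takes a constant value $u\ge\varepsilon/m$ outside $\mathcal Z$. For $x\in\mathcal Z$ put $w_x=\log(\theta(x)/u)$. Then $0\le w_x\le\log(m/\varepsilon)$, and Jensen's inequality gives $\sum_xw_x\le K\log(m/(\varepsilon K))$.

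Algorithm 1 is a Laplace estimator over $K$ slots and one escape letter, followed by a uniform choice after each escape. Take $i(\cdot)$ from Lemma 2. Compare the Laplace estimator with the distribution giving $\theta(x)$ to slot $i(x)$ and $(m-K)u$ to the escape letter. The algorithm's loss exceeds that of $\theta$ by at most

$$\log\binom{n_0+K}K+\sum_{x\in\mathcal Z}w_x\big(N_n(x)-v_{i(x)}\big).$$

The first term is $O(\eta n_0)$. In the sum, $N_n(x)-v_{i(x)}\le D_x+c_{i(x)}-v_{i(x)}$.

The difference $c_i-v_i$ counts admissions to slot $i$. It is at most $n_0/K+1$, and its sum over slots has expectation at most $\eta n_0$. Since $w_x\le\log\frac m{\varepsilon\eta K}+\eta K\theta(x)$, admissions contribute at most $\eta n_0\log\frac m{\varepsilon\eta K}+\eta(n_0+K)$ in expectation. Adding the bound of Lemma 2, the expected excess is

$$O\Big(\eta\log\frac m{\varepsilon\eta K}+\frac{\log(m/\varepsilon)\log(n_0+1)}{\eta K}\Big)\,n_0=O(\varepsilon n_0).$$

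Finally, Theorem 2 gives $H_K(\nu)\le L(\nu,B)+K/B=L(\nu,B)+O(\varepsilon)$. □

**Lemma 5.** *For every $\varepsilon$ and $\kappa>0$ there is a constant $C$ such that, if $m\ge C$ and $B\ge\kappa m$, the coded estimator can be run in memory $(1+O(\varepsilon))B$ with a period $n_0\le Cm$. For $n\le n_0$ it satisfies*

$$\mathrm{Loss}(x_{1:n})\le nL(\nu,B)+4\varepsilon n_0 .$$

*Proof.* Choose $h$ with $3+\log(1+h)\le\varepsilon h$, and $\delta\in(0,1)$ with $\delta\log(2e/\delta)+\delta\le\varepsilon\kappa$. Put $s=\lfloor\delta m/h\rfloor$, so that $\delta m/2\le T\le\delta m$ for large $m$. Fix a multiple $A$ of $\varepsilon$ with $A\ge2h/(\varepsilon\delta)$. The losses $f_x$ are bounded in absolute value by $W=\delta A+h\max_{a\in\mathcal A}|\log a|$. Apply Lemma 3 to $f/W$ with $\zeta=\min\{\varepsilon\kappa,\varepsilon\delta/(2W)\}$, and let $n_0=RT$.

The counts of the current round take $\log\binom{m+T}T\le\delta m\log(2e/\delta)$ nats. There are at most $s$ hot symbols, whose values $e_x$ take $s\log h\le\delta m$ nats. Together with Algorithm 2 and the clock, the memory is $(1+O(\varepsilon))B$.

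Define $\lambda_{t,x}(q)=q-\mathbf 1\{x_t=x\}\log q$. From $\log z\le z-1$,

$$-\log\rho_t(x_t)\le\sum_x\lambda_{t,x}(q_t(x))-1 .$$

Fix a normalized table $P$ with rate at most $B$ and finite loss under $\nu$. It satisfies

$$\sum_{t=1}^n\Big(\sum_x\mathbf E\lambda_{t,x}(Q_x)-1\Big)=-n\sum_x\nu(x)\,\mathbf E\log Q_x .$$

We compare the two sums separately on hot and cold steps.

*Hot steps.* Suppose $x$ is hot for $z$ steps of a round, and occurs $k_i$ times in the first $i$ of them. Its weight at the $i$-th is $(k_{i-1}+1)/(b+i)$, for a fixed $b\in(s,2s]$. The potential

$$\Phi_i=(k_i+1)\log(b+i)-\log k_i!$$

increases at each step by at least the value of $\lambda$ at that weight, because $\log\frac{b+i}{b+i-1}\ge\frac1{b+i}$. For any $q>0$, the inequality $y^k/k!\le e^y$ at $y=q(b+z)$ gives

$$\Phi_z-\Phi_0\le(qz-k_z\log q)+2sq+\log(1+h).$$

The first bracket is the loss of the constant weight $q$. Set $q=Q_x$, take expectations and sum over the hot symbols. The excess over $P$ is at most $s(2+\log(1+h))$ per round.

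*Cold steps.* In one round, the estimator's cold loss on $x$ is at most $f_x(a_x)+n_x\log m$. Let $\psi(y)$ be the least element of $\mathcal A$ that is at least $\min\{y,A\}$. Then $\psi(y)\le y+\varepsilon$ and $-\log\psi(y)\le-\log y+y/A$. Hence

$$f_x(\psi(mq))+n_x\log m\le\sum_{t:\ x\text{ cold}}\lambda_{t,x}(q)+sq+\frac{\varepsilon T}m+\frac{hmq}A .$$

At $q=Q_x$, the expectations of the last three terms sum over $x$ to at most $s+2\varepsilon T$. The randomized table $(\psi(mQ_x))_x$ has rate at most $B$. By Lemma 3, Algorithm 2 competes with it to within $W\zeta mR\le\varepsilon n_0$.

The total excess is at most $R\big[s(3+\log(1+h))+2\varepsilon T\big]+\varepsilon n_0\le4\varepsilon n_0$. Take the infimum over $P$. □

These lemmas give our main result.

**Theorem 3.** *For every $\varepsilon$ there is a constant $C$ with the following property. For all $m\ge2$ and $B\ge C\log^4m$, there is a randomized predictor with memory $(1+\varepsilon)B$ such that every sequence of length $n\ge CB\log(2+m/B)$ satisfies*

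$$\frac1n\,\mathrm{Loss}(x_{1:n})\le L(\nu,B)+\varepsilon .$$

*Proof.* It suffices to obtain $O(\varepsilon)$ in both places. Let $\kappa=\varepsilon^{1/\varepsilon}$. If $B\le\kappa m$, use Lemma 4. If $B>\kappa m$ and $m$ is large enough, use Lemma 5. In the remaining case $m$ is bounded in terms of $\varepsilon$. A Laplace estimator with a suitable constant period then fits in the budget and has the same guarantee, since $L\ge H$.

Restart the chosen estimator every $n_0$ steps. If period $j$ has length $n_j$ and empirical distribution $\nu_j$, then

$$\mathrm{Loss}(x_{1:n})\le\sum_jn_jL(\nu_j,B)+O\big(\varepsilon(n+n_0)\big).\tag{3}$$

By concavity the sum is at most $nL(\nu,B)$. For large $C$ we have $n_0\le n$. □

**Corollary 1.** *For every $\varepsilon$ there is a constant $C$ such that, for $B\ge C\log^4m$, one predictor with memory $(1+\varepsilon)B$ has the following property. Let $\mu$ be any stationary memoryless source and let $n\ge CB\log(2+m/B)$. The predictor's expected average loss on $n$ symbols from $\mu$ is at most $\varepsilon$ above the expected loss of any predictor with memory $B$, at any time, on a random relabelling of $\mu$. The competitor may have all the advantages allowed in Theorem 1.*

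*Proof.* Apply Theorems 1 and 3 with accuracy $\varepsilon/3$, the latter at budget $B+\Delta\le(1+\varepsilon/3)B$. Concavity gives $\mathbf EL(\nu,B+\Delta)\le L(\mu,B+\Delta)$. □

**Remark 1.** Inequality (3) is stronger than Theorem 3 on nonstationary data, since it competes with a different optimal table in each period.

Randomization cannot be removed from Theorem 3.

**Theorem 4.** *Let $1\le B\le S\le m/300$. For every deterministic predictor with memory $S$ and every $n$, some sequence satisfies*

$$\frac1n\,\mathrm{Loss}(x_{1:n})\ge L(\nu,B)+\frac B{11S}.$$

*Proof.* Let $z=\lfloor S\rfloor+1$. In each state, call the $\lfloor m/e\rfloor$ likeliest symbols *favoured*. A random set of $z$ symbols is entirely favoured in a given state with probability at most $e^{-z}$. Hence some such set $\mathcal Z$ is entirely favoured in no state.

At each step, emit the least likely symbol of $\mathcal Z$ with probability $1/e$, and otherwise emit the least likely symbol of $\mathcal X$. Let their predicted probabilities be $p_1\ge p_0$. More than $m/e$ symbols have probability at least $p_1$, so $p_1/e+(1-1/e)p_0\le1/m$. By Jensen's inequality the expected loss per step is at least $\log m$. Also $\mathbf E\nu(\mathcal Z)\ge1/e$.

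The deterministic table $q(x)=\frac1{2m}+\frac{\mathbf 1\{x\in\mathcal Z\}}{2z}$ has rate at most $z\log(em/z)$. Let $Q_x=q(x)$ with probability $\alpha=B/(z\log(em/z))$, and $Q_x=1/m$ otherwise. This normalized table has rate at most $B$, by convexity. Therefore

$$\mathbf EL(\nu,B)\le\log m-\alpha\big(e^{-1}\log(m/z)-\log2\big)\le\log m-0.19\,B/z,$$

using $m/z\ge e^5$. Since $z\le2S$, some realization has the stated gap. □

## 5 Prediction With Many Contexts

Memory is also scarce when the alphabet is small but contexts are numerous. Let $\mathcal X$ now be a set of $m$ contexts, and let $\mathcal Y$ be an alphabet of size $d$. At time $t$ the predictor sees $x_t$ and predicts $y_t\in\mathcal Y$. For a distribution $\mu$ on pairs, define

$$L_{\mathrm c}(\mu,B):=\inf_{I(P)\le B}\ -\sum_{x,y}\mu(x,y)\,\mathbf E\log Q_x(y),$$

where each entry $Q_x$ is now a distribution on $\mathcal Y$. This function is again concave in $\mu$.

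**Theorem 5.** *For every $\varepsilon$ and $d$ there is a constant $C$ such that the following hold.*

*(a) Suppose pairs are drawn independently from $\mu$, after a uniformly random relabelling of the contexts. Every predictor with memory $B$, even with the advantages of Theorem 1, has expected loss at least $L_{\mathrm c}(\mu,B+C\log^2m)-\varepsilon$ at every time.*

*(b) If $B\ge C\log m$, there is a randomized predictor with memory $(1+\varepsilon)B$ whose expected average loss on every fixed sequence of $n\ge CB$ pairs is at most $L_{\mathrm c}(\nu,B)+\varepsilon$.*

*Proof.* (a) Put $\alpha=\varepsilon/4$ and $\gamma=\varepsilon/(2(d+2)\log(d/\alpha))$. Round the marginal $\mu(x)$ as in Theorem 1, and round $\mu(y\mid x)$ down to a multiple of $\gamma$. Their product $\mu'\le\mu$ satisfies $\|\mu-\mu'\|_1\le(d+2)\gamma$. Its rows $\mu'(x,\cdot)$ take $O_{\varepsilon,d}(\log m)$ values.

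Repeat the proof of Theorem 1 with $Z_u=\mu'(\sigma(u),\cdot)$, and with the prediction in context $U$ in place of $\rho_t(U)$. The resulting table has rate at most $B+C\log^2m$. Smoothing its entries towards the uniform distribution on $\mathcal Y$ and returning to $\mu$ costs at most $2\alpha+(d+2)\gamma\log(d/\alpha)=\varepsilon$.

(b) As before, we prove a bound with $O(\varepsilon)$ for one period and then restart. Let $\nu$ be the period's empirical distribution, and let $P$ have rate at most $B$.

First replace each entry $Q$ by the distribution proportional to $\lfloor dQ(y)/\varepsilon\rfloor+1$. This costs at most $\varepsilon$ per symbol. The entries now lie in a finite set $\mathcal A$ and have losses in $[0,W]$, where $W\ge1$ depends only on $\varepsilon$ and $d$. Let $G$ attain the rate, and put $r_x=\mathrm{KL}(P_x\|G)$.

Set $p=\varepsilon^2/(W^2B)$. The predictor hashes contexts into $m'=\lceil W/(\varepsilon p)\rceil$ cells. It uses a universal family [Carter and Wegman, 1979], with pairwise collision probability at most $1/m'$ and a seed of $O(\log(mm'))$ nats.

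Call $x$ *frequent* if $\nu(x)\ge p$. Replacing $P_x$ by $G$ for all other contexts costs at most

$$W\sum_{x:\,\nu(x)<p}\nu(x)\sqrt{r_x/2}\le W\sqrt{pB/2}\le\varepsilon,$$

by the Pinsker and Cauchy–Schwarz inequalities. Give a cell the law $P_x$ if $x$ is its only frequent context, and the law $G$ otherwise. This table over cells has rate at most $B$. A given context shares its cell with a frequent context other than itself with probability at most $1/(pm')$. Collisions therefore cost at most $\varepsilon$ in expectation.

It remains to compete with this table, conditionally on the hash. Use rounds of $T=\lfloor\delta m'\rfloor$ steps. In each round, predict the first $h$ visits to a cell by Algorithm 2, and all later visits by a fresh Laplace estimator. At most $T/h$ cells have later visits. Since $\log(1+z)\le\log(1+h)+z/h$, their total Laplace regret is at most $d(T/h)(1+\log(1+h))$. This is at most $\varepsilon T$ for a large constant $h$.

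The counts of early and late outcomes take $\log\binom{2dm'+T}T$ nats. As $m'=O_{\varepsilon,d}(B)$, this is at most $\varepsilon B$ for a small constant $\delta$. The early visits give each cell a loss function bounded by $hW$. Lemma 3, with a sufficiently small constant $\zeta$, handles these in memory $(1+\varepsilon)B$ and with regret at most $\varepsilon RT$. The period is $RT=O_{\varepsilon,d}(B)$. □

Here lists can be wasteful by an unbounded factor. Suppose $K$ contexts occur, each always followed by the same bit. Give each of them a point mass on the correct prediction, and give every other context the equal mixture of the two possible point masses. This table has zero loss and rate at most $K\log2$. Merely listing the contexts takes at least $K\log(m/K)$ nats.

## 6 Discussion

The length required by Theorem 3 is nearly linear in $B$. A dependence of this kind is to be expected: after $t$ symbols, any predictor can be simulated with memory $t\log m$, so Theorem 1 applies to it at that budget.

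The dependence on $\varepsilon$ is less satisfactory. The slot estimator is simple, and its period is $O(B\Lambda/\varepsilon^2)$. For the coded estimator, the period given by our proof is doubly exponential in $\varepsilon^{-1}\log(1/\varepsilon)$. That construction establishes what is attainable, but is not practical as it stands. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible on arbitrary sequences with memory $(1+\varepsilon)B$.

Our guarantees concern sequences that do not react to the predictor's coins. Some such restriction is necessary, since the proof of Theorem 4 also defeats a randomized predictor whose predictions are visible to the adversary. For compression, the encoder and decoder must share their coins.

Finally, optimality is proved for memoryless sources, and Theorem 5(a) treats contexts as unrelated labels. Part (b) applies directly to fixed-order Markov prediction, where storing the current context adds $\log m$ nats. A predictor that exploits shared suffixes may do better, however, and the exact memory requirement for context trees remains open.

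## 7 Conclusion

For budgets at least polylogarithmic in the alphabet size, we characterized the best loss attainable on each randomly relabelled memoryless source, up to an additive $\varepsilon$ and a factor $1+\varepsilon$ in memory. One randomized predictor reaches this value in expectation on every sufficiently long fixed sequence. Lists of frequent symbols suffice when the budget is much smaller than the alphabet. For larger budgets, and for prediction from many contexts, the optimum can require a coded table, which can be learned online in nearly the space needed to store it.
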